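# Averaging K increment ratios per observation: the least loss of efficiency for the Hurst index of fractional Brownian motion is of order 1/K

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimators of the Hurst index $H$ of fractional Brownian motion that average $K$ scale-invariant functions per observation, each depending on at most $m$ filtered increments. The filters and the functions are arbitrary, subject to square integrability, but do not depend on the sample size. As $K\to\infty$, the best asymptotic variance equals the Cramér–Rao bound for unknown scale times $1+(\kappa_mJ(H)/4+o(1))/K$. Here $J$ is explicit, $\kappa_m$ is a universal constant of order $m^{-2}$, and $\pi^2/4-2\le\kappa_2\le1$. For logarithms of ratios we find the best variance exactly, for every $K$.

In particular, no choice of $K$ filters makes the Increment Ratio Statistic efficient, while a plain average over $K$ suitable filters attains the order $1/K$. These two facts extend to the local estimation of an $\eta$-Hölder Hurst function at a point where $H(t^*)<\eta\le1$, for sufficiently small windows. We also prove that every filter identifies $H$.

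## Introduction

This paper determines how far the variance of the Increment Ratio Statistic (IRS) can be reduced by changing its filter, changing its ratio, or combining several such statistics.

The IRS is due to Surgailis, Teyssière and Vaičiulis [13] and to Bardet and Surgailis [2]. Bertrand, Fhima and Guillin [4] study its Central Limit Theorem (CLT) for a general filter, for fractional Brownian motion (fBm) and then for multifractional Brownian motion (mBm). They present it as a fast method that costs a little in variance. They restrict estimation to binomial filters, on the ground that other filters may give a limit which is not monotone in $H$.

We first show that this restriction is unnecessary: the limit is strictly increasing for every filter. One may therefore optimize over all filters and compare the result with the Cramér–Rao bound, which is attained by maximum likelihood, see Dahlhaus [7] and Brouste and Fukasawa [5].

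Earlier work treats particular choices. The variance of the IRS is computed numerically for two filters in [12, 2]. Bardet and Surgailis [3] lower it by combining several dilations of one filter. Zero crossings of several filtered series are studied by Kedem [10], and ordinal patterns by Sinn and Keller [11]. For independent Gaussian vectors of dimension $m$, keeping only their directions multiplies the variance of shape estimators by $1+2/m$, see Tyler [14]. That fact gives no bound here, because the ratios overlap and their errors may cancel. To our knowledge, no bound above that of Cramér–Rao was known to hold for all filters.

We prove that such cancellations are limited. Scale invariance forces each even Hermite tensor of the statistic to have a prescribed partial trace, proportional to the second Hermite tensor. On the other hand, a sum of few ratios has Hermite tensors of low rank. A low-rank operator with a large partial trace has a large norm, and this yields an excess variance of order $1/K$. We then construct filter banks that match this bound.

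The comparison of rank and trace on tensor powers is the mechanism of the Welch bounds [15, 8]. Ranks of Hermite tensors are also used by Bruna [6] to limit approximation by ridge functions, and the approximation of quadratic forms by random ridge functions is analysed in [9]. Our constructions use two classical devices of signal processing, all-pass filters and permutations of frequency bands. The passage to mBm follows the freezing idea of [4].

Section 1 recalls the definitions and introduces ratio schemes. Section 2 attaches a spectral symbol to each scheme. The main results are stated in Section 3 and illustrated in Section 4. All proofs are given in Section 5.

## 1. Background on fBm and ratio statistics

### 1.1 FBm and generalized increments

Let
$$B(h,t)=\int_{\mathbb R}(1-e^{it\xi})|\xi|^{-h-1/2}\,dW(\xi),\qquad 0<h<1 .$$
Then $B_H=B(H,\cdot)$ is an fBm, and $B(H(t),t)$ is an mBm with Hurst function $H(\cdot)$. A process $X$ is observed at the times $t_k=k/n$, $0\le k\le n$.

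A *filter* is a non-zero real sequence $a=(a_0,\dots,a_L)$ with $\sum a_l=0$. We put
$$g_a(\lambda)=\sum_la_le^{il\lambda},\qquad \Delta_aX(t_k)=\sum_la_lX(t_{k+l}).$$
The *order* of $a$ is the order of the zero of $g_a$ at $0$. The filter is *admissible at $H$* if its order is at least $2$ or if $H<3/4$. This is the range of the CLT in [4, Theorem 1].

An integral written without bounds is taken over $[-\pi,\pi]$ with respect to $d\lambda/2\pi$, and $\|\cdot\|_r$ is the corresponding $L^r$ norm. We have
$$\operatorname{cov}\big(\Delta_aB_H(t_k),\Delta_bB_H(t_l)\big)=\frac{2\pi}{n^{2H}}\int e^{i(k-l)\lambda}g_a\overline{g_b}\,f_H,\qquad f_H(\lambda)=\sum_{j\in\mathbb Z}|\lambda+2\pi j|^{-2H-1}.\tag{1}$$

### 1.2 The Increment Ratio Statistic

With $\psi(x,y)=|x+y|/(|x|+|y|)$, set
$$\mathrm{IRS}_{a,n}(X)=\frac1{n-L}\sum_{k=0}^{n-L-1}\psi\big(\Delta_aX(t_k),\Delta_aX(t_{k+1})\big).$$
For fBm its mean is $\Lambda_a(H)=\Lambda_0(\rho_a(H))$, see [2]. Here $\rho_a(H)$ is the correlation of two successive increments, and
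$$\Lambda_0(r)=\frac1\pi\arccos(-r)+\frac1\pi\sqrt{\frac{1+r}{1-r}}\log\frac2{1+r},\qquad \Lambda_0'(r)=\frac{\log(2/(1+r))}{\pi(1-r)\sqrt{1-r^2}}>0 .$$
For $t^*,\gamma\in(0,1)$, the localized statistic $\mathrm{IRS}^{\gamma,t^*}_{a,n}$ is the same average over the $N_n\sim2n^{1-\gamma}$ indices with $|t_k-t^*|\le n^{-\gamma}$.

### 1.3 Ratio schemes

A *kernel* is a measurable function $\varphi:\mathbb R^m\to\mathbb R$, square integrable on the unit sphere, such that $\varphi(cy)=\varphi(y)$ for all $c\neq0$. A *class* $\mathcal K$ is a set of kernels that is stable under multiplication by real numbers. For $m\ge2$, let $\mathcal K_m$ be the class of all kernels with at most $m$ variables. Let $\mathcal K_{\log}$ be the class of multiples of $\log|y_1/y_2|$.

**Definition 1 (Ratio scheme).** A scheme with $K$ ratios per observation has a period $M\ge1$ and $KM$ terms. The $i$-th term consists of a kernel $\varphi_i$ with $m_i$ variables and of linearly independent filters $a_{i1},\dots,a_{im_i}$. The associated statistic is
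$$T_n=\frac1n\sum_b\sum_{i=1}^{KM}\varphi_i\big(\Delta_{a_{i1}}X(t_{Mb}),\dots,\Delta_{a_{im_i}}X(t_{Mb})\big),$$
where $b\ge0$ runs over the blocks for which all the increments are observed.

Up to $O(1/n)$, a linear combination of $K$ statistics $\mathrm{IRS}_{a,n}$ is such a scheme, with $M=1$. Periods $M>1$ allow decimated filter banks, as in wavelet methods.

For fBm and admissible filters, Property 1 below gives
$$\sqrt n\,(T_n-\Lambda(H))\xrightarrow{\mathcal D}\mathcal N(0,\Sigma^2),\tag{2}$$
where $\Lambda(H)=\lim\mathbb E\,T_n$. The estimator obtained by inverting $\Lambda$ locally has asymptotic variance
$$v=\Sigma^2/\Lambda'(H)^2 .$$
We put $v=\infty$ if $\Lambda'(H)=0$. Let $v_K(\mathcal K,H)$ be the infimum of $v$ over all schemes with $K$ ratios per observation, kernels in $\mathcal K$, and filters admissible at $H$.

### 1.4 Fisher information

Put
$$s_H=\partial_H\log f_H-\int\partial_H\log f_H,\qquad I(H)=\tfrac12\|s_H\|_2^2,\qquad J(H)=\frac{\|s_H\|_1^2}{I(H)} .$$
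The function $s_H$ is even, smooth away from $2\pi\mathbb Z$, and equal to $-2\log|\lambda|+O(1)$ near $0$, locally uniformly in $H$. Thus $0<J(H)\le2$. When the scale of the fBm is unknown, the Cramér–Rao bound for the asymptotic variance is $1/I(H)$, see [7, 5].

## 2. From schemes to spectral symbols and back

### Ideal schemes

Let $\mathcal H$ be the real Hilbert space of functions $e\in L^2$ such that $e(-\lambda)=\overline{e(\lambda)}$. Let $Z$ be an isonormal Gaussian process on $\mathcal H$, and let $\tau$ be multiplication by $e^{i\lambda}$. By (1) and scale invariance, we may replace $\Delta_aB_H(t_k)$ by $Z(\tau^kg_a\sqrt{f_H})$. Admissibility means that $g_a\sqrt{f_H}\in L^4$.

An *ideal scheme* is obtained by replacing the vectors $g_{a_{ir}}\sqrt{f_H}$ by arbitrary $e_{ir}\in\mathcal H\cap L^4$, linearly independent within each term. We put
$$\Phi_b=\sum_{i=1}^{KM}\varphi_i\big(Z(\tau^{Mb}e_{i1}),\dots,Z(\tau^{Mb}e_{im_i})\big),\qquad \Sigma^2=\frac1M\sum_{b\in\mathbb Z}\operatorname{cov}(\Phi_0,\Phi_b).$$

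For a square integrable Gaussian functional $F$, let $F^{(2)}$ be its projection on the second Wiener chaos, and $F^+$ its projection on the chaoses of order greater than $2$. Kernels are even, so only even chaoses occur. Hence $\Sigma^2=\Sigma_2^2+\Sigma_+^2$, where the two terms are computed from $\Phi_b^{(2)}$ and $\Phi_b^+$.

Up to centering, the second chaos part of the $i$-th term of $\Phi_0$ is $\sum_{r,s}A_i^{rs}Z(e_{ir})Z(e_{is})$, with $A_i$ symmetric. The *symbol* of the scheme is the real even function
$$q=\frac1M\sum_i\sum_{r,s}A_i^{rs}\,e_{ir}\overline{e_{is}}\ \in L^2 .$$

**Property 1 (The symbol).** For an ideal scheme, the series defining $\Sigma^2$, $\Sigma_2^2$ and $\Sigma_+^2$ converge absolutely. Moreover $\int q=0$ and $\Sigma_2^2\ge2\|q\|_2^2$, with equality if $M=1$. For a scheme with admissible filters, (2) holds and $\Lambda'(H)=\int qs_H$.

Accordingly, the variance of an ideal scheme is defined as $v=\Sigma^2/(\int qs_H)^2$.

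**Property 2 (Return to finite filters).** When the period and the kernels are fixed, $\Sigma^2$ and $q\in L^2$ depend continuously on the vectors $e_{ir}\in L^4$. Let $p\ge2$. A finite variance $v$ of an ideal scheme is a limit of variances of schemes with the same period, the same kernels, and filters of order at least $p$. Terms of the form $(e,\tau e)$ can be approximated by two successive increments of one filter.

### Two extremal problems

For $x>0$, let
$$V_H(x)=\inf\Big\{2\|q\|_2^2+x\|q\|_1^2\ :\ q\in L^2\text{ real and even},\ \int q=0,\ \int qs_H=1\Big\}.$$

**Property 3.** We have
$$1+\frac{J(H)\,x}{4+2x}\le I(H)V_H(x)\le1+\frac{J(H)\,x}4 .$$

The second problem does not involve fBm. Let $Y$ be a standard Gaussian vector in $\mathbb R^d$. A *$\mathcal K$-sum with $N$ terms* is a variable $F=\sum_{i=1}^N\varphi_i(L_iY)$, with $\varphi_i\in\mathcal K$ and surjective linear maps $L_i$. Write $F^{(2)}=Y^{\mathsf T}AY-\operatorname{tr}A$ with $A$ symmetric. We define
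$$\kappa(\mathcal K)=\inf\frac{N\operatorname{Var}(F^+)}{\|A\|_{\rm tr}^2},\qquad \kappa_m=\kappa(\mathcal K_m),\tag{3}$$
where $\|\cdot\|_{\rm tr}$ is the trace norm. The infimum is over all $d$, all $N$ and all $\mathcal K$-sums with $A\neq0$. We only consider classes for which such sums exist.

## 3. Main results

We first check that every filter can be used.

**Theorem 1 (Every filter identifies $H$).** For every $H\in(0,1)$, we have $s_H'<0$ on $(0,\pi)$. For every filter $a$, the derivatives $\rho_a'$ and $\Lambda_a'$ are positive on $(0,1)$.

**Remark.** For binomial filters, monotonicity is observed numerically in [2, Remark 2.2]. The first remark after Theorem 1 of [4] states that it can fail for other filters. Theorem 1 shows that it cannot.

The next theorem is our main result.

**Theorem 2 (Best variance of ratio schemes).** Let $H\in(0,1)$ and $m\ge2$.

i) For every class $\mathcal K\subset\mathcal K_m$ and every $K\ge1$,
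$$v_K(\mathcal K,H)\ge V_H\big(\kappa(\mathcal K)/K\big).$$
This bound is asymptotically exact:
$$\lim_{K\to\infty}K\big(I(H)\,v_K(\mathcal K,H)-1\big)=\tfrac14\,\kappa(\mathcal K)\,J(H).$$

ii) We have
$$\frac4{3m^2}\le\kappa_m\le\frac1{\lfloor m/2\rfloor^2},\qquad \frac{\pi^2}4-2\le\kappa_2\le1 .$$
Moreover, $v_K(\mathcal K_m,H)\le V_H\big(\lfloor m/2\rfloor^{-2}/K\big)$ for every $K\ge1$.

iii) We have $\kappa(\mathcal K_{\log})=\pi^2/4-1$ and, for every $K\ge1$,
$$v_K(\mathcal K_{\log},H)=V_H\Big(\frac{\pi^2/4-1}{K}\Big).$$

**Remarks.**

1. The lower bound holds even if the filters and the kernels are chosen with knowledge of $H$, and whatever the lengths of the filters.
2. Averaging is an essential assumption. The ratios of successive increments determine the sample up to scale, so arbitrary functions of them lose nothing.
3. We count ratios, not arithmetic operations. We give no bound on the lengths of the filters in the constructions.
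4. We do not know the exact value of $\kappa_m$, even for $m=2$.

The order $1/K$ is already attained with the kernel $\psi$, successive increments and period one.

**Theorem 3 (Increment Ratio Statistics of fBm).**

i) For every $H\in(0,1)$, every linear combination of $K$ statistics $\mathrm{IRS}_{a,n}$ with admissible filters satisfies
$$v\ge\frac1{I(H)}\Big(1+\frac{J(H)}{11K}\Big).$$

ii) Let $[h_0,h_1]\subset(0,1)$. There is a constant $C_0$ with the following property. For all $H\in[h_0,h_1]$, $K\ge1$ and $p\ge2$, there are filters $a_1,\dots,a_K$ of order at least $p$ such that $K^{-1}\sum_j\mathrm{IRS}_{a_j,n}$ satisfies, at this $H$,
$$v<\frac1{I(H)}+\frac{C_0}K .$$

Finally, we remove the knowledge of $H$ and pass to mBm.

**Theorem 4 (Multifractional Brownian motion).** Let $X(t)=B(H(t),t)$, where $H(\cdot):[0,1]\to(0,1)$ is $\eta$-Hölder. Let $t^*\in(0,1)$ and $H^*=H(t^*)$. Assume that
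$$H^*<\eta\le1,\qquad \max\Big\{\frac1{1+2\eta},\,1-4(\eta-H^*)\Big\}<\gamma<1 .\tag{4}$$

i) Every linear combination of $K$ statistics $\mathrm{IRS}^{\gamma,t^*}_{a,n}(X)$, with filters of order at least $2$, satisfies (2) with $\sqrt{N_n}$ in place of $\sqrt n$ and with the same $\Lambda(H^*)$ and $\Sigma^2$ as for $B_{H^*}$. Thus Theorem 3 i) applies to it.

ii) For each $K$ and each $[h_0,h_1]\subset(0,1)$, there is an estimator $\widehat H_n$ that evaluates at most $2K+1$ localized IRS and has the following property. For every Hurst function satisfying (4) and $H^*\in[h_0,h_1]$,
$$\sqrt{N_n}\,(\widehat H_n-H^*)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2),\qquad \sigma^2\le\frac1{I(H^*)}+\frac{C_0}K .$$
For fBm the same holds with the whole sample and the rate $\sqrt n$.

**Remark.** Conditions of the form (4) appear in [3] for the filter $(1,-2,1)$. In [4, Lemma 1], the freezing error is not compared with the size $n^{-H^*}$ of the increments. We therefore do not use that lemma, and prove Lemma 4 below instead.

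## 4. Examples

By the delta method, a differentiable function of several statistics has the asymptotic variance of a linear combination of them. Theorem 3 i) therefore covers the pseudo-generalized least squares estimator of [3] built on $K$ dilations.

The proof of Theorem 3 i) only uses that $\psi\in\mathcal K_2$. The same bound thus holds for estimators built on the zero-crossing counts of $K$ admissibly filtered series [10], whose kernel is $\mathbf 1\{y_1y_2<0\}$.

The ordinal pattern of $m+1$ successive values is a function of $m$ increments. Consider an estimator built on the frequencies of these patterns, symmetrized under $X\mapsto-X$, with $H<3/4$. It corresponds to $K=1$ and $\mathcal K_m$. By Theorem 2 and Property 3, it satisfies
$$I(H)\,v\ge1+\frac{J(H)}{3m^2+2}.$$
The same bound holds after any preliminary filtering of the data.

## 5. Proofs of the main results

We first prove the three properties and Theorem 1. We then prove the rank inequality, give the constructions, and treat mBm.

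### 5.1 Proof of the properties

For finite-dimensional subspaces $E,E'$ of $\mathcal H$, let $\varrho(E,E')$ be the norm of the product of their orthogonal projections. Let $F$ and $F'$ be square integrable functions of $Z|_E$ and $Z|_{E'}$. Their chaos tensors of order $j$ belong to $E^{\otimes j}$ and $E'^{\otimes j}$. Hence, if $F-\mathbb EF$ only has chaoses of order at least $j$, we have the classical inequality
$$|\operatorname{cov}(F,F')|\le\varrho(E,E')^j\sqrt{\operatorname{Var}F\,\operatorname{Var}F'}.\tag{5}$$
If $(e_r)$ and $(e'_s)$ are orthonormal bases of $E$ and $E'$ in $L^4$, then, by Parseval's identity,
$$\varrho(E,\tau^tE')^2\le\sum_{r,s}\langle e_r,\tau^te'_s\rangle^2,\qquad \sum_{t\in\mathbb Z}\langle e_r,\tau^te'_s\rangle^2=\|e_r\overline{e'_s}\|_2^2 .\tag{6}$$

**Proof of Property 1.** Absolute convergence follows from (5) with $j=2$ and from (6). The Breuer–Major theorem for vectors [1, Theorem 4] gives the CLT for a square integrable function, of Hermite rank at least $2$, of a stationary Gaussian sequence with square summable covariances. This proves (2).

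Let $\Gamma_i$ be the Gram matrix of the $i$-th term. The score of $\mathcal N(0,\Gamma_i)$ in a direction $\dot\Gamma$ is the centered version of $\frac12y^{\mathsf T}\Gamma_i^{-1}\dot\Gamma\Gamma_i^{-1}y$. It belongs to the second chaos. Taking its covariance with $\varphi_i$ shows that
$$\text{the derivative of }\mathbb E\varphi_i\text{ in the direction }\dot\Gamma\text{ is }\operatorname{tr}(A_i\dot\Gamma).\tag{7}$$
For $\dot\Gamma=\Gamma_i$ this derivative vanishes by scale invariance, so $\int q=0$. Taking $\dot\Gamma^{rs}=\int e_{ir}\overline{e_{is}}\,\partial_H\log f_H$ then gives $\Lambda'(H)=\int qs_H$.

Finally, put
$$\mathsf A(\lambda,\lambda')=\sum_{i,r,s}A_i^{rs}e_{ir}(\lambda)\overline{e_{is}(\lambda')},\qquad \Psi(\theta)=\|\mathsf A(\cdot,\cdot-\theta)\|_2^2,$$
all functions being extended periodically. The function $\Psi$ is non-negative, and it is continuous because translations are continuous in $L^4$. By Wick's formula, its $t$-th Fourier coefficient is half the covariance of $\Phi_0^{(2)}$ with its shift by $\tau^t$. These coefficients are summable by (5) and (6). Therefore
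$$\Sigma_2^2=\frac2M\sum_b\widehat\Psi(Mb)=\frac2{M^2}\sum_{j=0}^{M-1}\Psi\Big(\frac{2\pi j}M\Big)\ge\frac{2\Psi(0)}{M^2}=2\|q\|_2^2,$$
with equality if $M=1$. ∎

**Proof of Property 2.** Orthonormalize the $i$-th term by $\Gamma_i^{-1/2}$. The new vectors depend continuously on the old ones in $L^4$. The new kernel $\varphi_i\circ\Gamma_i^{1/2}$ depends continuously on $\Gamma_i$ in $L^2$ of the sphere. Indeed, this is clear for continuous kernels, and the composition operators are locally uniformly bounded.

It follows that $q$ is continuous in $L^2$. By the Hermite expansion, each covariance in the series $\Sigma^2$ is continuous too. These covariances are dominated by the bounds given by (5) and (6), which vary continuously in $\ell^1(\mathbb Z)$ by Parseval's identity. Hence $\Sigma^2$ is continuous.

The function $w=(1-e^{i\lambda})^p\sqrt{f_H}$ is continuous on the circle and vanishes only at $0$. Continuous periodic elements $e$ of $\mathcal H$ that vanish near $0$ are dense in $\mathcal H\cap L^4$. For such $e$, Fejér's theorem approximates $e/w$ uniformly by trigonometric polynomials with real coefficients.

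Thus all vectors of the scheme can be approximated in $L^4$ by vectors $\tau^{-L}g_a\sqrt{f_H}$, with a common $L$ and filters of order at least $p$. The common factor $\tau^{-L}$ changes neither $\Sigma^2$ nor $q$. For a pair $(e,\tau e)$, we approximate $e$ and shift the approximation. ∎

**Proof of Property 3.** We omit $H$ from the notation. The upper bound comes from $q=s/(2I)$. For the lower bound, let $\int qs=1$ and $\theta\ge0$. Then
$$1\le\|q\|_2\|s-\theta\operatorname{sign}s\|_2+\theta\|q\|_1\le\big(2\|q\|_2^2+x\|q\|_1^2\big)^{1/2}\Big(I-\theta\|s\|_1+\frac{\theta^2}2+\frac{\theta^2}x\Big)^{1/2}.$$
The minimum of the last bracket over $\theta$ is $I\,(1-Jx/(4+2x))$. We conclude with $1/(1-y)\ge1+y$. ∎

### 5.2 Proof of Theorem 1

Let $0<\lambda<\pi$ and $y=\pi-\lambda$. We use $\Gamma(2H+1)x^{-2H-1}=\int_0^\infty u^{2H}e^{-ux}du$ and sum two geometric series. As for the Hurwitz zeta function, this gives
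$$\Gamma(2H+1)f_H(\lambda)=\int_0^\infty u^{2H}\frac{\cosh(yu)}{\sinh(\pi u)}\,du .$$
Let $U$ have a density proportional to this integrand. Then $s_H(\lambda)=2\,\mathbb E_y\log U+c(H)$, and
$$\frac{d}{dy}\mathbb E_y\log U=\operatorname{cov}_y\big(\log U,\ U\tanh(yU)\big)>0,$$
because both functions of $U$ are strictly increasing. Hence $s_H'<0$ on $(0,\pi)$.

Let $\mu$ be the probability density proportional to $|g_a|^2f_H$. By (1), $\rho_a(H)=\int\mu\cos\lambda$. Differentiation gives $\rho_a'(H)=\operatorname{cov}_\mu(\cos\lambda,s_H)$. This is positive, since both functions are strictly decreasing in $|\lambda|$. Finally, $\Lambda_0'>0$. ∎

### 5.3 The rank inequality

Put
$$\beta_k=\frac{4^k}{k^2\binom{2k}k},\qquad c_m=\sum_{k\ge2}\frac{\beta_k}{\binom{m+k-1}k}\qquad(m\ge1).$$

**Lemma 1.** Let $Y$ be standard Gaussian in $\mathbb R^d$, and let $F=F_1+\dots+F_N$. Assume that each $F_i(Y)$ is square integrable and depends only on the projection of $Y$ on a subspace $E_i$ of dimension at most $m$. Assume that $F(cy)=F(y)$ for all $c>0$. Let $A$ be the matrix of the second chaos part of $F(Y)$. Then $\operatorname{tr}A=0$ and
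$$\operatorname{Var}\big(F(Y)^+\big)\ge\frac{c_m}N\|A\|_{\rm tr}^2 .$$

**Proof.** Let $T_j$ be the symmetric tensors of the Hermite expansion of $F$. They satisfy
$$G(x):=\mathbb EF(x+Y)=\sum_{j\ge0}\langle T_j,x^{\otimes j}\rangle,\qquad T_2=A,\qquad \operatorname{Var}\big(F(Y)^+\big)=\sum_{j\ge3}j!\,\|T_j\|_{\rm HS}^2 .$$

*Partial traces.* The function $u(x,t)=\mathbb EF(x+\sqrt t\,Y)$ is smooth for $t>0$, since $F$ is homogeneous and integrable on the sphere. It solves $\partial_tu=\frac12\nabla^2u$, where $\nabla^2$ is the Laplacian. Scale invariance gives $u(cx,c^2)=u(x,1)$. Differentiating at $c=1$ yields
$$x\cdot\nabla G+\nabla^2G=0 .$$
Let $\operatorname{Tr}$ denote the contraction of two indices. Comparing the terms of degree $j$, we get
$$jT_j+(j+2)(j+1)\operatorname{Tr}T_{j+2}=0 .$$
The case $j=0$ gives $\operatorname{tr}A=0$. By induction,
$$\operatorname{Tr}^{k-1}T_{2k}=(-1)^{k-1}\alpha_kA,\qquad \alpha_k=\frac{2^k(k-1)!}{(2k)!}.\tag{8}$$

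*Ranks.* Regard $T_{2k}$ as a symmetric operator on $(\mathbb R^d)^{\otimes k}$. The contribution of $F_i$ is a symmetric tensor of $E_i^{\otimes2k}$, so its range lies in the $k$-th symmetric power of $E_i$. Hence
$$\operatorname{rank}T_{2k}\le N\binom{m+k-1}k .$$

Let $S=\operatorname{sign}(A)$. The operator $S\otimes\mathrm{Id}^{\otimes(k-1)}$ has norm at most $1$. By (8),
$$\alpha_k\|A\|_{\rm tr}=\Big|\operatorname{tr}\big(T_{2k}\,(S\otimes\mathrm{Id}^{\otimes(k-1)})\big)\Big|\le\|T_{2k}\|_{\rm tr}\le\sqrt{\operatorname{rank}T_{2k}}\ \|T_{2k}\|_{\rm HS}.$$
We square, multiply by $(2k)!$, and sum over $k\ge2$. The result follows because $(2k)!\,\alpha_k^2=\beta_k$. ∎

We now evaluate the constants. The classical expansion $\sum_{k\ge1}\beta_ky^k=2\arcsin^2\sqrt y$ and the value $\beta_1=2$ give
$$c_1=\frac{\pi^2}2-2,\qquad c_2=\int_0^12\arcsin^2\sqrt y\,dy-1=\frac{\pi^2}4-2 .\tag{9}$$
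Moreover,
$$c_m\ge\frac4{3m^2}\qquad(m\ge2).\tag{10}$$
For $m=2$ this follows from (9). Next, $\beta_2=2/3$, $\beta_3=16/45$ and $\beta_4=8/35$. For $m=3$, the first three terms of $c_3$ add up to more than $0.16>4/27$. For $m\ge4$, the first two terms add up to
$$\frac43\cdot\frac{m+18/5}{m(m+1)(m+2)}\ge\frac4{3m^2}.$$

### 5.4 Construction of filter banks

For $Q>0$ and $j\in\mathbb Z$, let $\omega_j(\lambda)=\exp(ijQ\lambda|\lambda|)$ on $[-\pi,\pi]$. Multiplication by $\omega_j$ is an orthogonal map of $\mathcal H$ that commutes with $\tau$.

**Lemma 2.** If $u\in L^1$ and $j\neq0$, then $\sup_{t\in\mathbb Z}\big|\int u\,\omega_je^{it\lambda}\big|\to0$ as $Q\to\infty$.

**Proof.** On each side of $0$, the second derivative of the phase has modulus $2|j|Q$. If $u$ is the indicator of an interval, van der Corput's lemma gives the bound $CQ^{-1/2}$, uniformly in $t$. The general case follows by density in $L^1$. ∎

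The next lemma turns any finite-dimensional example into a scheme.

**Lemma 3.** Let $F$ be a $\mathcal K$-sum with $N$ terms and $A\neq0$, and let $x=N\operatorname{Var}(F^+)/\|A\|_{\rm tr}^2$. If $K=kN$ for an integer $k\ge1$, then $v_K(\mathcal K,H)\le V_H(x/K)$.

**Proof.** Let $q$ be even, with $\int q=0$ and $\int qs_H=1$. Assume that $q$ is constant on each of the $P$ intervals of length $\pi/P$ that partition $(0,\pi)$. By averaging and rescaling, such step functions suffice to compute $V_H$. By Property 2, it is enough to find ideal schemes whose variances approach $2\|q\|_2^2+x\|q\|_1^2/K$. The constants below may depend on $q$, $F$ and $k$.

*Step 1: rearranging the frequencies.* Let $R\ge1$, and let $\xi_0,\dots,\xi_{R-1}$ be independent and uniform on $\{0,\dots,P-1\}$. Define an even function $\tilde q$ by
$$\tilde q(\lambda)=q\big((R\lambda+\pi\xi_r/P)\bmod\pi\big)\qquad\text{for }\ \frac{\pi r}R<\lambda<\frac{\pi(r+1)}R .$$
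Put $M=2PR$, and divide $[-\pi,\pi]$ into $M$ equal cells. Both $q$ and $\tilde q$ are constant on the cells, and they take each value on the same number of cells. Hence $q=\tilde q\circ\sigma$ almost everywhere, for an odd map $\sigma$ that permutes the cells by translations.

Let $u_\pm=2\tilde q_\pm/\|q\|_1$, where $\tilde q_\pm$ are the positive and negative parts. Then $\int u_\pm=1$, and $\mathbb Eu_\pm(\lambda)=1$ for almost every $\lambda$. For $t\ne0$, the Fourier coefficient $\widehat u_\pm(t)$ is a sum of $R$ independent centered variables, each bounded by $C\min(1/R,1/|t|)$. Thus
$$\mathbb E\sum_{t\neq0}\widehat u_\pm(t)^4\le CR^2\sum_{t\neq0}\min(1/R,1/|t|)^4\le C/R .$$
We fix a realization such that $\sup_{t\neq0}|\widehat u_\pm(t)|\le CR^{-1/4}$ for both signs.

*Step 2: a scheme of period one.* After a rotation of $\mathbb R^d$, we have $A=\operatorname{diag}(b_1,\dots,b_d)$. Let $\epsilon_r$ be the sign of $b_r$, with $\epsilon_r=+$ if $b_r=0$. For $0\le l<k$ and $1\le r\le d$, put
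$$e_{lr}=\sqrt{u_{\epsilon_r}}\ \omega_{ld+r}.$$
These are unit vectors, bounded uniformly in $R$ and $Q$. By Lemma 2, their Gram matrix tends to the identity as $Q\to\infty$. For each $l$ we orthonormalize $e_{l1},\dots,e_{ld}$, which changes them by $o(1)$ in $L^\infty$. Let $E_l$ be their span, and define
$$\Phi_0=w\sum_{l<k}F\big(Z(e_{l1}),\dots,Z(e_{ld})\big),\qquad w=\frac{\|q\|_1}{k\|A\|_{\rm tr}} .$$

This is an ideal scheme of period one, with $K$ terms and kernels in $\mathcal K$. Since $\operatorname{tr}A=0$, its symbol converges in $L^2$, as $Q\to\infty$, to
$$kw\sum_rb_ru_{\epsilon_r}=kw\,\frac{\|A\|_{\rm tr}}2\,(u_+-u_-)=\tilde q .$$
By Property 1, $\Sigma_2^2\to2\|q\|_2^2$.

In $\Sigma_+^2$, the covariances of each copy of $F$ with itself at lag $0$ contribute
$$kw^2\operatorname{Var}(F^+)=x\|q\|_1^2/K .$$
By (5), every other covariance is at most $C\varrho(E_l,\tau^tE_{l'})^4$. By Step 1 and Lemma 2, these quantities $\varrho$ are at most $CR^{-1/4}+o(1)$, uniformly in $t$. By (6), the sum of their squares is bounded. Hence, as $Q\to\infty$,
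$$\Sigma^2\le2\|q\|_2^2+x\|q\|_1^2/K+CR^{-1/2}+o(1).$$

*Step 3: undoing the rearrangement.* Regard this scheme as having period $M$ and $KM$ terms, and replace each of its vectors $e$ by $e\circ\sigma$. This is an orthogonal map of $\mathcal H$ that preserves $L^4$. It commutes with $\tau^M$, because $\sigma(\lambda)-\lambda\in(2\pi/M)\mathbb Z$. The law of $(\Phi_b)$ is therefore unchanged, and so is $\Sigma^2$.

The symbol is composed with $\sigma$, so it now converges to $q$, which satisfies $\int qs_H=1$. We let $Q\to\infty$ and then $R\to\infty$. ∎

### 5.5 Proof of Theorem 2

**i)** By Lemma 1, $\kappa(\mathcal K)\ge c_m>0$. Consider a scheme with symbol $q$. The variable $F_R=\sum_{0\le b<R}\Phi_b$ is a $\mathcal K$-sum with $KMR$ terms. Let $A_R$ be its second chaos operator on $\mathcal H$.

Multiplication by $\operatorname{sign}q$ is a contraction $S$ of $\mathcal H$ that commutes with $\tau$. Hence
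$$\|A_R\|_{\rm tr}\ge\operatorname{tr}(A_RS)=R\sum_{i,r,s}A_i^{rs}\int e_{ir}\overline{e_{is}}\operatorname{sign}q=RM\|q\|_1 .$$
By (3),
$$\frac{\operatorname{Var}(F_R^+)}{RM}\ge\frac{\kappa(\mathcal K)}K\|q\|_1^2 .$$
The left side tends to $\Sigma_+^2$ as $R\to\infty$. With Property 1, we obtain
$$\Sigma^2\ge2\|q\|_2^2+\frac{\kappa(\mathcal K)}K\|q\|_1^2,\qquad \int q=0,\qquad \Lambda'(H)=\int qs_H .$$
This proves $v\ge V_H(\kappa(\mathcal K)/K)$. By Property 3, the lower limit in the statement is at least $\kappa(\mathcal K)J(H)/4$.

Conversely, take $F$, $N$ and $x$ as in Lemma 3. Since zero kernels may be added to a scheme, $v_K$ is non-increasing in $K$. For $K\ge N$, Lemma 3 and Property 3 give
$$I(H)v_K(\mathcal K,H)-1\le\frac{J(H)\,x}{4N\lfloor K/N\rfloor}.$$
We multiply by $K$, let $K\to\infty$, and take the infimum over $F$.

**ii)** The lower bounds follow from Lemma 1, (9) and (10). For the upper bounds, let $r=\lfloor m/2\rfloor$, and let $U,U'$ be independent standard Gaussian vectors in $\mathbb R^r$. Consider the single kernel
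$$F=\frac{|U|^2-|U'|^2}{|U|^2+|U'|^2}.$$
The variable $(1+F)/2$ has the law $\mathrm{Beta}(r/2,r/2)$ and is independent of the denominator. Therefore
$$\operatorname{Var}F=\frac1{r+1},\qquad \mathbb E\big[F\,(|U|^2-|U'|^2)\big]=\frac{2r}{r+1}.$$
By symmetry, $F^{(2)}$ is a multiple of $|U|^2-|U'|^2$, whose variance is $4r$. It follows that
$$F^{(2)}=\frac{|U|^2-|U'|^2}{2(r+1)},\qquad \|A\|_{\rm tr}=\frac r{r+1},\qquad \operatorname{Var}(F^+)=\frac1{(r+1)^2}.$$
Thus $N=1$ and $x=r^{-2}$. Definition (3) and Lemma 3 give both upper bounds.

**iii)** A $\mathcal K_{\log}$-sum with $N$ terms is scale invariant, and it is a sum of $2N$ functions of one linear form. Lemma 1 with $m=1$ gives $\kappa(\mathcal K_{\log})\ge c_1/2=\pi^2/4-1$.

For $F=\log|Y_1/Y_2|$ we have $\operatorname{Var}F=\pi^2/4$ and $F^{(2)}=(Y_1^2-Y_2^2)/2$. Thus $N=1$ and $x=\pi^2/4-1$. Part i) and Lemma 3 now give the equality for every $K$. ∎

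### 5.6 Proof of Theorem 3

**i)** We apply Theorem 2 and Property 3 with $x=c_2/K$. Since $4/c_2<9$, we have $x/(4+2x)\ge1/(9K+2)\ge1/(11K)$.

**ii)** By Theorem 1 and $\int s_H=0$, the function $s_H$ has exactly one zero $\lambda_0$ in $(0,\pi)$, and this zero is simple. Put $\rho=\cos\lambda_0$ and
$$\mu(\lambda)=\frac{c\,s_H(\lambda)}{\cos\lambda-\rho},$$
where $c>0$ is chosen so that $\int\mu=1$. The function $\mu$ is positive, continuous away from $0$, and has a logarithmic singularity at $0$. Thus $e=\sqrt\mu\in\mathcal H\cap L^4$. Since $\int s_H=0$, we have $\langle e,\tau e\rangle=\rho$.

Consider the ideal scheme with the single term $w\,\psi(Z(e),Z(\tau e))$. To compute its symbol, let $u$ be bounded, real and even, and replace $\mu$ by $(1+\varepsilon u)\mu$. The two variances remain equal, and the derivative of the correlation at $\varepsilon=0$ is $\int u\mu(\cos\lambda-\rho)$. By (7), the derivative of the mean is $\int qu$. Hence
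$$q=w\Lambda_0'(\rho)\,\mu\,(\cos\lambda-\rho)=wc\,\Lambda_0'(\rho)\,s_H .$$
We choose $w$ so that $q=s_H/(2I(H))$. Then $\int qs_H=1$ and $\Sigma_2^2=1/I(H)$.

Let $C(H)$ be the value of $\Sigma_+^2$ for this scheme. We apply (5) and (6) to the orthonormal basis $(e\pm\tau e)/\sqrt{2(1\pm\rho)}$ and obtain
$$C(H)\le\frac{16\,w^2\|\mu\|_2^2}{(1-|\rho|)^2}.$$
The right side is continuous in $H$, by the implicit function theorem for $\lambda_0$ and dominated convergence. We can therefore fix $C_0>\sup_{[h_0,h_1]}C(H)$.

Now take the $K$ terms
$$\frac wK\,\psi\big(Z(\omega_je),Z(\tau\omega_je)\big),\qquad j=1,\dots,K .$$
The symbol is still $s_H/(2I(H))$, because $|\omega_j|=1$. The covariances of one term with its own shifts contribute $C(H)/K^2$ to $\Sigma_+^2$.

Let $E_j$ be the span of $\omega_je$ and $\tau\omega_je$. For $j\ne j'$, Lemma 2 gives $\sup_t\varrho(E_j,\tau^tE_{j'})\to0$ as $Q\to\infty$. By (6), $\sum_t\varrho(E_j,\tau^tE_{j'})^2$ stays bounded. By (5) with exponent $4$, the cross terms of $\Sigma_+^2$ tend to $0$. Thus
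$$v\longrightarrow\frac1{I(H)}+\frac{C(H)}K .$$
We fix a large $Q$ and apply Property 2. ∎

### 5.7 Proof of Theorem 4

The proof rests on the following localization result.

**Lemma 4 (Freezing).** Assume (4), and let $a$ be a filter of order at least $2$. Then
$$\sqrt{N_n}\,\big(\mathrm{IRS}^{\gamma,t^*}_{a,n}(X)-\mathrm{IRS}^{\gamma,t^*}_{a,n}(B_{H^*})\big)\to0\quad\text{in probability.}$$

**Proof.** *Step 1: linearization.* The map $h\mapsto B(h,t)$ is smooth in $L^2(\Omega)$. The harmonizable representation gives
$$\|\partial_h^2B(h,t)\|_{L^2(\Omega)}\le C,\qquad \|\partial_hB(h,t)-\partial_hB(h,t')\|_{L^2(\Omega)}\le C|t-t'|^h\big(1+\big|\log|t-t'|\big|\big),$$
uniformly for $t,t'\in[0,1]$ and $h$ in a compact subset of $(0,1)$. With $D=\partial_hB(H^*,t^*)$, write
$$X(t)=B_{H^*}(t)+(H(t)-H^*)D+r(t),\qquad r(t)=\int_{H^*}^{H(t)}\big(\partial_hB(h,t)-D\big)\,dh .$$
We have
$$r(t')-r(t)=\int_{H^*}^{H(t)}\big(\partial_hB(h,t')-\partial_hB(h,t)\big)dh+\int_{H(t)}^{H(t')}\big(\partial_hB(h,t')-D\big)dh .$$

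Let $|t-t^*|\le n^{-\gamma}$ and $|t'-t|\le C/n$. In both integrals $|h-H^*|\le Cn^{-\gamma\eta}$, so $n^{|h-H^*|}$ is bounded. Using $\eta>H^*$, we obtain
$$n^{H^*}\|r(t')-r(t)\|_{L^2(\Omega)}\le C\big(n^{-\gamma\eta}+n^{H^*-\eta-\gamma H^*}\big)\log n\le Cn^{-\gamma\eta}\log n .$$

Let $Y_k=n^{H^*}(\Delta_aX(t_k),\Delta_aX(t_{k+1}))$. Define $G_k$, $\delta_k$ and $R_k$ in the same way from $B_{H^*}$, $H(\cdot)$ and $r$. Then, uniformly in the window,
$$Y_k=G_k+D\delta_k+R_k,\qquad |\delta_k|\le Cn^{H^*-\eta},\qquad \|R_k\|_{L^2(\Omega)}\le Cn^{-\gamma\eta}\log n .$$

*Step 2: removing $R_k$.* The vector $G_k$ has a fixed non-degenerate Gaussian law, and the covariance of the Gaussian vector $Y_k$ converges to that of $G_k$ uniformly. Hence $\mathbb E|Y_k|^{-3/2}\le C$ for large $n$. Moreover $|\psi(y)-\psi(y')|\le C|y-y'|/|y|$. Since $R_k$ is Gaussian, Hölder's inequality gives
$$\mathbb E\big|\psi(Y_k)-\psi(G_k+D\delta_k)\big|\le Cn^{-\gamma\eta}\log n .$$
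This is $o(N_n^{-1/2})$, because $\gamma>1/(1+2\eta)$.

*Step 3: deterministic shifts.* For $z\in\mathbb R$, let
$$S_n(z)=N_n^{-1/2}\sum_k\big(\psi(G_k+z\delta_k)-\psi(G_k)\big).$$
The function $y\mapsto\mathbb E\psi(G_k+y)$ is even and has bounded second derivatives. By (4),
$$|\mathbb ES_n(z)|\le Cz^2\sqrt{N_n}\,n^{-2(\eta-H^*)}\to0 .$$
The correlations of $(G_k)$ at lag $j$ are $O(|j|^{2H^*-4})$, see [4, Property 1], so they are summable. By (5) with exponent $1$,
$$\operatorname{Var}S_n(z)\le C\max_k\mathbb E\big|\psi(G_k+z\delta_k)-\psi(G_k)\big|^2\to0 .$$
Thus $S_n(z)\to0$ in probability for each $z$.

*Step 4: substituting $z=D$.* We claim that $D$ is not in the closed span of $\{B_{H^*}(t):t\in[0,1]\}$. Take a smooth non-zero function $\chi\ge0$ supported in $[2,3]$, with $\widehat\chi(\xi)=\int_{\mathbb R}\chi(y)e^{-iy\xi}dy$. Integrate the harmonizable kernels against $|\xi|^{H^*+1/2}\widehat\chi(\xi)$, which is square integrable.

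The kernel of $B_{H^*}(t)$ gives $2\pi(\chi(0)-\chi(t))=0$. Away from the origin, the Fourier transform of $\log|\xi|$ is $-\pi/|y|$. Hence the kernel of $D$ gives
$$\pi\int_2^3\chi(y)\Big(\frac1y-\frac1{y-t^*}\Big)dy\neq0 .$$
This proves the claim.

The conditional law of $D$ given $B_{H^*}|_{[0,1]}$ is therefore Gaussian with a fixed positive variance, so its density is bounded by a constant. For $\varepsilon,z_0>0$,
$$\mathbb P(|S_n(D)|>\varepsilon)\le\mathbb P(|D|>z_0)+C\int_{-z_0}^{z_0}\mathbb P(|S_n(z)|>\varepsilon)\,dz .$$
We let $n\to\infty$ and then $z_0\to\infty$. ∎

**Proof of Theorem 4.** Part i) follows from Lemma 4 and from (2), applied to $N_n$ successive terms of a stationary sequence. By the Cramér–Wold device, any finite family of localized IRS with filters of order at least $2$ is jointly asymptotically normal.

We turn to ii). For each $h\in[h_0,h_1]$, Theorem 3 provides a bank of $K$ filters of order at least $2$ whose average satisfies $v<1/I(h)+C_0/K$. For a fixed bank, both sides are continuous in $h$, by Property 2 and Theorem 1. By compactness, $[h_0,h_1]$ is covered by finitely many open intervals $U_l$, each with a bank whose variance $v_l$ satisfies this inequality on $U_l$. We may assume that each point lies in at most two of these intervals. Let $(\theta_l)$ be a continuous partition of unity on $[h_0,h_1]$ subordinate to this cover.

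By Theorem 1, the mean of the average of each bank has a positive derivative on $(0,1)$. Inverting it defines an estimator $\widehat H_{n,l}$, which we set to an arbitrary value when the statistic is outside the range of the mean. Let $\widetilde H_n$ be the estimator given by the filter $(1,-2,1)$, projected on $[h_0,h_1]$. Define
$$\widehat H_n=\sum_l\theta_l(\widetilde H_n)\,\widehat H_{n,l}.$$
This requires at most $2K+1$ localized IRS.

We have $\widetilde H_n\to H^*$ in probability. By the delta method, the variables $\sqrt{N_n}(\widehat H_{n,l}-H^*)$ are jointly asymptotically normal, with variances $v_l(H^*)$. Slutsky's lemma gives the CLT for $\widehat H_n$. By convexity of the variance,
$$\sigma^2\le\sum_l\theta_l(H^*)\,v_l(H^*)\le\frac1{I(H^*)}+\frac{C_0}K .$$
For fBm and the whole sample, the same argument applies directly from (2). ∎

## References

[1] Arcones, M. A. Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. *Ann. Probab.* 22 (1994), 2242–2274.

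[2] Bardet, J.-M., and Surgailis, D. Measuring the roughness of random paths by increment ratios. *Bernoulli* 17 (2011), 749–780. arXiv:0802.0489.

[3] Bardet, J.-M., and Surgailis, D. Nonparametric estimation of the local Hurst function of multifractional Gaussian processes. *Stochastic Process. Appl.* 123 (2013), 1004–1045. arXiv:1010.2895.

[4] Bertrand, P. R., Fhima, M., and Guillin, A. Local estimation of the Hurst index of multifractional Brownian motion by Increment Ratio Statistic method. arXiv:1010.4849 (2010).

[5] Brouste, A., and Fukasawa, M. Local asymptotic normality property for fractional Gaussian noise under high-frequency observations. *Ann. Statist.* 46 (2018), 2045–2061.

[6] Bruna, J. The multiscale single-index model: a stylized model for hierarchical feature learning. arXiv:2607.03347 (2026).

[7] Dahlhaus, R. Efficient parameter estimation for self-similar processes. *Ann. Statist.* 17 (1989), 1749–1766. Correction, 34 (2006), 1045–1047.

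[8] Datta, S., Howard, S., and Cochran, D. Geometry of the Welch bounds. *Linear Algebra Appl.* 437 (2012), 2455–2470.

[9] Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. Limitations of lazy training of two-layers neural networks. *Advances in Neural Information Processing Systems* 32 (2019).

[10] Kedem, B. *Time Series Analysis by Higher Order Crossings*. IEEE Press, 1994.

[11] Sinn, M., and Keller, K. Estimation of ordinal pattern probabilities in Gaussian processes with stationary increments. *Comput. Statist. Data Anal.* 55 (2011), 1781–1790.

[12] Stoncelis, M., and Vaičiulis, M. Numerical approximation of some infinite Gaussian series and integrals. *Nonlinear Anal. Model. Control* 13 (2008), 397–415.

[13] Surgailis, D., Teyssière, G., and Vaičiulis, M. The increment ratio statistic. *J. Multivariate Anal.* 99 (2008), 510–541.

[14] Tyler, D. E. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15 (1987), 234–251.

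[15] Welch, L. R. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* 20 (1974), 397–399.
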